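\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Nr}{N_{\rm ran}}
\newcommand{\Nd}{N_{\rm det}}

\begin{document}

\title[Split systems with unknown weights]{Systems of split variational inequality problems with unknown weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{MSC(2020): Primary: 47J25; Secondary: 90C33, 90C60, 68Q25.}

\begin{abstract}
We ask how many operator evaluations it takes to solve a system of $m$ split variational inequality problems in real Hilbert spaces when each of its two halves is monotone with respect to unknown weights in $[1,2]$. The cost is independent of $m$ if only one half has to be solved, or if the weights are known. We prove that for the split system with unknown weights it is $\exp(m^{1/2+o(1)})$ at accuracy $m^{-a}$, for every fixed $a\ge 1/4$. The upper bound is attained by a projection method steered by a random walk, and the lower bound holds for all randomized algorithms. We also show that deterministic algorithms need at least $\exp(cm^{3/5})$ evaluations at such accuracies, and at least $\exp(c\sqrt m)$ at a fixed accuracy. Finally, we determine, up to a constant factor, how precisely the weights must be known for the dependence on $m$ to disappear.
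\end{abstract}

\maketitle

\section{\bf Introduction}

In what follows $m\ge2$. For $i\in\{1,\dots,m\}$, $H_i$ and $K_i$ are real Hilbert spaces, $C_i\subseteq H_i$ and $Q_i\subseteq K_i$ are nonempty closed convex sets, and $A_i:H_i\to K_i$ is bounded and linear. We write $H,K,C,Q$ for the corresponding products, and $Ax=(A_ix_i)_i$. For a vector $w$ of positive weights we put
\[
\ip{x,y}_w=\sum_i w_i\ip{x_i,y_i},\qquad \|x\|_w^2=\ip{x,x}_w ,
\]
and we omit the subscript when all weights equal $1$.

\medskip
Given $F=(F_1,\dots,F_m):H\to H$, the {\it system of variational inequality problems} (SVIP) asks for $x\in C$ with
\begin{equation}\label{svip}
\ip{F_i(x),z_i-x_i}\ge0\qquad\forall z_i\in C_i,\quad i=1,\dots,m .
\end{equation}
It describes the Nash equilibria of a convex game with $m$ players, among other models; see Pang \cite{pang}. Multiplying each $F_i$ by its own positive constant does not change \eqref{svip}. The appropriate monotonicity assumption is therefore the one going back to Rosen \cite{rosen}: $F$ is {\it $w$-monotone} if
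\[
\ip{F(x)-F(y),x-y}_w\ge0\qquad\forall x,y\in H .
\]
To solve \eqref{svip} one does not have to know $w$, because the projection onto a product set is the same for all weights. For instance, the iterates of the extragradient method \cite{korp} do not involve $w$, and its usual analysis can be carried out in $\|\cdot\|_w$. For weights in $[1,2]$ this gives accuracy $\eps$ after $O(\eps^{-2})$ evaluations of $F$, whatever $m$ is. Weights play the same purely analytical role in learning in games \cite{bravo}.

\medskip
Censor, Gibali and Reich \cite{cgr} introduced split variational inequalities, in which a linear image of the solution has to solve a second variational inequality. They solved the monotone Lipschitz case by an extragradient method in a product space. Later methods include those of \cite{dey,izu,mou}. Kazmi \cite{kazmi} combined the two notions; see also Kazmi and Furkan \cite{kf}. With $m$ players and a second mapping $f:K\to K$, his {\it system of split variational inequality problems} (SSpVIP) asks for a solution $x$ of \eqref{svip} such that $u=Ax$ lies in $Q$ and
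\begin{equation}\label{split}
\ip{f_i(u),z_i-u_i}\ge0\qquad\forall z_i\in Q_i,\quad i=1,\dots,m .
\end{equation}

\noindent{\it Some special cases:}

\smallskip
\noindent{\bf I.} The problem of \cite{kazmi} has $m=2$. With a single block one recovers the problem of \cite{cgr}.

\smallskip
\noindent{\bf II.} Let $K=H$, $Q=C$, $A=I$ and $f(u)=(\ip{e,u}-b)e$, where the hyperplane $\ip{e,u}=b$ meets $C$. Then one seeks an equilibrium with a prescribed value of one linear aggregate. For equilibrium selection in games that are monotone with equal weights, see \cite{scutari}.

\medskip
Weights are implicit in \cite{kazmi}. There $F_i$ is $\alpha_i$-strongly monotone in its own variable and $\ell_i$-Lipschitz in the other one, and the conditions of \cite[Theorem 3.1]{kazmi} imply $\ell_2<\alpha_1$ and $\ell_1<\alpha_2$. Hence $F$ is strongly monotone for the weights $(\ell_2,\ell_1)$, though it need not be monotone for equal weights. The iteration of \cite{kazmi} converges without using any weights. However, under these conditions \eqref{svip} has only one solution, so that \eqref{split} selects nothing. If we keep weighted monotonicity and drop the strong monotonicity, then \eqref{split} becomes a real constraint, and the following question arises.

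\begin{quote}
\it Suppose that $F$ is $w$-monotone and $f$ is $w'$-monotone. Can the split system, like each of its halves, be solved efficiently without knowing $w$ and $w'$?
\end{quote}

To our knowledge this has not been asked. The results of \cite{cgr,dey,izu,mou} assume monotonicity in the inner products with which the method computes. Trying all weights on a grid gives a bound of the form $(c/\eps)^{2m+2}$ (see Corollary \ref{threshold}), and we know of no earlier lower bound for this problem that grows with $m$.

The answer is no, already for $w,w'\in[1,2]^m$ and in special case II. We give a randomized algorithm that uses $(m/\eps)^{O(\sqrt m)}$ evaluations (Theorem \ref{upper}). We then prove that every randomized algorithm needs $\exp(c\sqrt m)$ evaluations when $\eps\le m^{-1/4}$, and that deterministic algorithms need $\exp(cm^{3/5})$ (Theorem \ref{lower} and Corollary \ref{main}). Deterministic algorithms need $\exp(c\sqrt m)$ evaluations even when $\eps$ is a small constant. The lower bounds put no restriction on how iterates are formed, so they cover inertial, viscosity and self-adaptive schemes with separate step sizes for each player. They are bounds for general Hilbert spaces: in the hard instances one player acts in $\ell^2$.

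We use several known tools. Random walks for nearly log-concave densities were studied by Applegate and Kannan \cite{ak} and applied to approximately convex minimization by Belloni {\it et al.} \cite{blnr}. Negative powers of convex functions were sampled in \cite{cdv}. Our outer loop is Blackwell's averaging argument \cite{black}. The auxiliary map in Step 1 of the proof of Theorem \ref{lower} is a chain in the manner of Nemirovski and Yudin \cite{ny}. It combines a nonexpansive shift, as in \cite{pr}, with the random rotation and dead zone of \cite{ws}. Hiding a direction by concentration of measure is also standard; see \cite{sv}. What is new is the use of the weights to hide a solution, and the use of $\sqrt m$ levels of regularization to search for it.

\section{\bf Iterative Algorithms}

From now on $C$ and $Q$ lie in the closed unit balls of $H$ and $K$, and $\|A\|\le1$. The metric projection $P_C$ acts block by block. Adding its characterizing inequalities with weights gives
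\begin{equation}\label{proj}
\ip{x-P_Cx,\,z-P_Cx}_w\le0\qquad\forall x\in H,\ z\in C .
\end{equation}
Thus $P_C$ is the metric projection, and is nonexpansive, for every norm $\|\cdot\|_w$. In the same way, a solution $x^*$ of \eqref{svip} satisfies $\ip{F(x^*),z-x^*}_w\ge0$ for all $z\in C$. We also recall the standard inequality
\begin{equation}\label{step}
\lambda\|x-P_C(x-h)\|\le\|x-P_C(x-\lambda h)\|\qquad(x,h\in H,\ 0<\lambda\le1).
\end{equation}

Put $D=C\times Q$ and $G(x,u)=(F(x),f(u))$, and fix $y^0\in D$. For $0<\eps\le1$ let
\begin{equation}\label{par}
\begin{gathered}
\eta=\frac{\eps^2}{400m},\qquad \sigma=\eta^2,\qquad \mu_j=\sigma^{3j},\\
k=\lceil\sqrt m\,\rceil,\qquad \beta=\frac{2m}{k},\qquad \Lambda=(3/\eta)^\beta .
\end{gathered}
\end{equation}
To a direction $g\in K$ with $\|g\|\le1$ we attach the linear map
\[
L:H\times K\to\R^{2m},\qquad L(x,u)=\big((\ip{g_i,A_ix_i})_{i\le m},\ (\ip{g_i,u_i})_{i\le m}\big).
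\]
It has norm at most $1$, and its $l$-th coordinate depends only on the $l$-th of the $2m$ blocks. For $y\in D$ and $p\in X:=[-1,1]^m$ put
\[
\Delta(y,p)=|Ly-(p,p)|_\infty\le2,\qquad B(p,\rho)=\{t\in\R^{2m}:|t-(p,p)|_\infty\le\rho\}.
\]

The first algorithm looks for an approximate solution $y$ of the two uncoupled systems with $\Delta(y,p)$ small. It penalizes the distance to a box, because such a penalty is monotone for all weights.

\begin{alg}\label{a1}
The input is $g$, a point $p\in X$ and a level $j\in\{1,\dots,k\}$. For $\rho=0,\sigma,2\sigma,\dots$ in turn, put
\[
V(y)=G(y)+\mu_jL^*\big(Ly-P_{B(p,\rho)}Ly\big)+\mu_{j+1}y
\]
and, starting from $y^0$, make $\lceil\mu_{j+1}^{-3}\rceil+1$ steps of
\[
y\leftarrow P_D\Big(y-\frac{\mu_{j+1}}{18}V(y)\Big).
\]
Stop at the first $\rho$ for which the last iterate satisfies $\Delta(y,p)\le\rho+\sigma$. Call this iterate $y_j(p)$, and put $\tilde d_j(p)=\Delta(y_j(p),p)$.
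\end{alg}

Algorithm \ref{a1} stops with $\rho\le2$, and $\tilde d_j$ is a Borel function. Define
\[
\tilde\pi(p)=\prod_{j=1}^k\big(\tilde d_j(p)+\eta\big)^{-\beta},\qquad
T=\Big\{p\in X:\min_{1\le j\le k}\tilde d_j(p)\le3\eta\Big\}.
\]
Let $q(p,\cdot)$ be the density of the point obtained by adding to $p$ a uniform vector from $[-\sigma,\sigma]^m$ and reflecting at $\pm1$ every coordinate that leaves $[-1,1]$. Then $q(p,z)=q(z,p)$, and $q(p,z)=0$ if $|p-z|_\infty>\sigma$.

\begin{alg}\label{a2}
The input is $g$. Draw $p$ uniformly from $X$, and repeat the following at most $\lceil\Lambda\eta^{-8}\rceil+1$ times.
\begin{enumerate}
\item[(a)] If $p\in T$, return $y_j(p)$ for a level $j$ with $\tilde d_j(p)\le3\eta$.
\item[(b)] Otherwise draw $z$ from $q(p,\cdot)$, and replace $p$ by $z$ with probability $\frac12\min\{1,\tilde\pi(z)/\tilde\pi(p)\}$.
\end{enumerate}
If nothing has been returned, return $y^0$.
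\end{alg}

\begin{alg}\label{a3}
Put $b_0=0\in K$ and $M=\lceil128\eps^{-2}\rceil$. For $n=1,\dots,M$, let $(x^n,u^n)$ be the output of Algorithm \ref{a2} for $g=b_{n-1}/\|b_{n-1}\|$ (with $g=0$ if $b_{n-1}=0$), and put
\[
b_n=b_{n-1}+Ax^n-u^n .
\]
Return $\bar x=M^{-1}\sum_{n=1}^Mx^n$.
\end{alg}

None of the three algorithms refers to any weights.

\begin{defn}
The pair $(F,f)$ is {\it admissible} if
\begin{enumerate}
\item[(i)] $F$ and $f$ are $1$-Lipschitz for the unweighted norms;
\item[(ii)] $F$ is $w$-monotone and $f$ is $w'$-monotone for some $w,w'\in[1,2]^m$;
\item[(iii)] SSpVIP \eqref{svip}--\eqref{split} has a solution.
\end{enumerate}
A point $x\in H$ is an {\it $\eps$-solution} if $r_F(x)\le\eps$ and $r_f(Ax)\le\eps$, where
\[
r_F(x)=\|x-P_C(x-F(x))\|,\qquad r_f(u)=\|u-P_Q(u-f(u))\| .
\]
\end{defn}

\begin{defn}
An {\it algorithm} is given $\eps$, the spaces, $C$, $Q$ and $A$. It may evaluate $F$ and $f$ exactly at arbitrary points. These points and the output are measurable functions of the earlier answers and, for a randomized algorithm, of a random seed. We denote by $\Nr(m,\eps)$ the least $N$ such that, for every choice of the given data, some algorithm with at most $N$ evaluations returns an $\eps$-solution with probability at least $2/3$ for each admissible pair. The same quantity for deterministic algorithms is $\Nd(m,\eps)$.
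\end{defn}

\section{\bf Results}

We begin with the upper bound.

\begin{thm}\label{upper}
Let $(F,f)$ be admissible and $0<\eps\le1$. With probability at least $2/3$, Algorithm \ref{a3} returns an $\eps$-solution. It makes at most $(m/\eps)^{c_1\sqrt m}$ evaluations, where $c_1$ is an absolute constant.
\end{thm}

\begin{proof}
Let $x^*$ be a solution, $y^*=(x^*,Ax^*)$ and $\omega=(w,w')$. Then $G$ is $\omega$-monotone and $1$-Lipschitz, and $\|y\|_\omega\le2$ on $D$. We often use that $m\eta\le1/400$. Consider the gap function
\[
\Gamma(y)=\sup_{y'\in D}\ip{G(y'),y-y'}_\omega\qquad(y\in D).
\]
It is convex and nonnegative, and monotonicity gives
\begin{equation}\label{gap}
\Gamma(y)\le\sup_{y'\in D}\ip{G(y),y-y'}_\omega .
\end{equation}
In particular $\Gamma(y^*)=0$. For $y=(x,u)\in D$ let $h=y-P_D(y-G(y))$. By \eqref{proj}, $\ip{G(y),h}_\omega\ge\|h\|^2$. The point $y'=y-h/4$ lies in $D$, and $|\ip{G(y')-G(y),h}_\omega|\le\|h\|^2/2$. Hence
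\begin{equation}\label{res}
r_F(x)^2+r_f(u)^2=\|h\|^2\le8\,\Gamma(y).
\end{equation}

\smallskip
\noindent{\it Step 1. The values computed by Algorithm \ref{a1} interlace with convex functions.}
Fix $g$, and for $1\le j\le k+1$ put
\[
d_j(p)=\inf\{\Delta(y,p):y\in D,\ \Gamma(y)\le\mu_j\}.
\]
Since $\Delta$ is jointly convex, $d_j:X\to[0,2]$ is convex. It is also $1$-Lipschitz for $|\cdot|_\infty$. We have $Ly^*=(p^*,p^*)$ for some $p^*\in X$, so $d_j(p^*)=0$ for all $j$. We claim that for $1\le j\le k$,
\begin{equation}\label{sand}
\Gamma(y_j(p))\le\mu_j,\qquad d_j(p)\le\tilde d_j(p)\le d_{j+1}(p)+2\sigma .
\end{equation}

Fix $\rho$ and write $\nu=\mu_{j+1}$ and $e(y)=Ly-P_{B(p,\rho)}Ly$. The block structure of $L$ gives
\[
\ip{L^*e,y}_\omega=\sum_{l=1}^{2m}\omega_le_l(Ly)_l ,
\]
and $e_l(y)$ is a nondecreasing function of $(Ly)_l$. So $y\mapsto L^*e(y)$ is $\omega$-monotone. Consequently, for $\|\cdot\|_\omega$, the map $V$ is $\nu$-strongly monotone and $\sqrt{18}$-Lipschitz, and the iteration is a contraction with factor $(1-\nu^2/18)^{1/2}$. Its last two iterates $y^-,y$ thus satisfy $\|y-y^-\|_\omega\le4\exp(-1/(36\nu))$. Applying \eqref{proj} to the last step, and using $\nu\le10^{-3}$, we get for all $y'\in D$
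\[
\ip{V(y),y-y'}_\omega\le4\Big(\frac{18}{\nu}+\sqrt{18}\Big)\|y-y^-\|_\omega\le\nu .
\]
Since $\ip{y,y'-y}_\omega\le\|y'\|_\omega^2/4\le1$, it follows, with $e=e(y)$, that
\begin{equation}\label{avi}
\ip{G(y),y-y'}_\omega+\mu_j\sum_l\omega_le_l(Ly-Ly')_l\le2\nu\qquad\forall y'\in D .
\end{equation}

The stopping test says exactly that $|e|_\infty\le\sigma$. If it holds, then \eqref{gap} and \eqref{avi} give $\Gamma(y)\le8m\sigma\mu_j+2\nu\le\mu_j$. This proves the first two inequalities in \eqref{sand}.

Now let $\rho>d_{j+1}(p)$. Then some $y'\in D$ has $\Gamma(y')\le\nu$ and $Ly'\in B(p,\rho)$. For this point $\ip{G(y),y'-y}_\omega\le\nu$ and $e_l(Ly-Ly')_l\ge e_l^2$. So \eqref{avi} gives $\|e\|^2\le3\nu/\mu_j=3\sigma^3\le\sigma^2$, and the test holds. Algorithm \ref{a1} therefore stops with $\rho\le d_{j+1}(p)+\sigma$, which proves the last inequality in \eqref{sand}.

Define
\[
\pi(p)=\prod_{j=2}^{k+1}\big(d_j(p)+\eta\big)^{-\beta}.
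\]
By \eqref{sand}, $d_j+\eta\le\tilde d_j+\eta\le(1+2\eta)(d_{j+1}+\eta)$. On multiplying over $j$, the errors telescope:
\[
(1+2\eta)^{-2m}\,\pi\le\tilde\pi\le\Big(\frac{d_{k+1}+\eta}{d_1+\eta}\Big)^\beta\pi .
\]
In particular,
\begin{equation}\label{comp}
\tfrac12\pi\le\tilde\pi\le\Lambda\pi .
\end{equation}
Moreover $\log\pi$ is $(2m/\eta)$-Lipschitz for $|\cdot|_\infty$, so
\begin{equation}\label{slow}
\pi(p)\le2\pi(z)\qquad\text{if }|p-z|_\infty\le\sigma .
\end{equation}

\smallskip
\noindent{\it Step 2. An inequality for functions vanishing on $T$.}
Let $\varphi\in L^2(X)$ vanish on $T$, and write $\|\varphi\|_\pi^2=\int_X\varphi^2\pi\,dp$. Put $s=\sigma/(2m)$ and $Sp=p^*+(1-s)(p-p^*)$.

Suppose that $Sp\notin T$ and $2\le j\le k+1$. Then $d_j(Sp)\ge2\eta$ by \eqref{sand}, and $d_j(Sp)\le(1-s)d_j(p)$ by convexity. Hence
\[
\frac{d_j(p)+\eta}{d_j(Sp)+\eta}\ge\frac{2}{3(1-s)}+\frac13\ge(1-s)^{-2/3},
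\]
and so $\pi(p)\le(1-s)^{4m/3}\pi(Sp)$. The Jacobian of $S$ is $(1-s)^m$, and therefore $\|\varphi\circ S\|_\pi^2\le(1-s)^{m/3}\|\varphi\|_\pi^2$. By the triangle inequality,
\begin{equation}\label{hardy}
\|\varphi-\varphi\circ S\|_\pi\ge\frac s6\|\varphi\|_\pi .
\end{equation}

Let $\psi(p)=\int(\varphi(p)-\varphi(z))^2q(p,z)\,dz$. As $|p-Sp|_\infty\le2s$, the total variation distance between $q(p,\cdot)$ and $q(Sp,\cdot)$ is at most $m\cdot2s/(2\sigma)=1/2$. Thus the minimum of these two densities has mass at least $1/2$. Integrating
\[
(\varphi(p)-\varphi(Sp))^2\le2(\varphi(p)-\varphi(z))^2+2(\varphi(Sp)-\varphi(z))^2
\]
against this minimum gives $(\varphi(p)-\varphi(Sp))^2\le4\psi(p)+4\psi(Sp)$. By \eqref{slow} and $(1-s)^{-m}\le2$,
\begin{equation}\label{nb}
\|\varphi-\varphi\circ S\|_\pi^2\le20\int\psi\pi\,dp .
\end{equation}

Let $P$ be the Markov operator of the move (b) in Algorithm \ref{a2}, considered on all of $X$. It is self-adjoint on $L^2(\tilde\pi\,dp)$. It is positive semidefinite because the walk stays put with probability at least $1/2$. Its Dirichlet form is
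\begin{align*}
\mathcal E(\varphi)&=\int\varphi\,(\varphi-P\varphi)\,\tilde\pi\,dp\\
&=\frac14\iint(\varphi(p)-\varphi(z))^2q(p,z)\min\{\tilde\pi(p),\tilde\pi(z)\}\,dz\,dp .
\end{align*}
By \eqref{comp} and \eqref{slow}, $\int\psi\pi\,dp\le16\,\mathcal E(\varphi)$. Combining this with \eqref{comp}, \eqref{hardy}, \eqref{nb} and $s\ge200\eta^3$, we obtain
\begin{equation}\label{dir}
\int\varphi^2\tilde\pi\,dp\le11520\,\Lambda s^{-2}\,\mathcal E(\varphi)\le\Lambda\eta^{-6}\,\mathcal E(\varphi).
\end{equation}

\smallskip
\noindent{\it Step 3. The walk reaches $T$.}
By \eqref{dir}, the compression of $P$ to the functions vanishing on $T$ has norm at most $1-\eta^6/\Lambda$. A walk started from the normalized density $\tilde\pi$ therefore stays outside $T$ at all times $0,\dots,n$ with probability at most $(1-\eta^6/\Lambda)^n$. The uniform density is at most $(3/\eta)^{2m}$ times the normalized density $\tilde\pi$. Hence Algorithm \ref{a2} misses $T$ with probability at most
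\[
(3/\eta)^{2m}\exp(-\eta^{-2})\le\eta .
\]
If it reaches $T$ at a point $p$, its output $y=(x,u)$ has $\Delta(y,p)\le3\eta$. Together with \eqref{sand}, this gives
\begin{equation}\label{out}
\Gamma(y)\le\mu_1=\eta^6,\qquad|\ip{g,Ax-u}|\le6m\eta .
\end{equation}

\smallskip
\noindent{\it Step 4. Averaging.}
With probability at least $1-M\eta\ge2/3$, \eqref{out} holds in all $M$ rounds of Algorithm \ref{a3}. Since $\|Ax^n-u^n\|\le2$ and $\|b_{n-1}\|\le2(n-1)$, we then have
\[
\|b_n\|^2\le\|b_{n-1}\|^2+24m\eta(n-1)+4 .
\]
Let $\bar u$ be the average of the $u^n$. Summing over $n$ yields
\[
\|A\bar x-\bar u\|^2=\frac{\|b_M\|^2}{M^2}\le12m\eta+\frac4M\le\frac{\eps^2}{16}.
\]
By convexity $\Gamma(\bar x,\bar u)\le\eta^6$, so \eqref{res} shows that $r_F(\bar x)$ and $r_f(\bar u)$ are at most $\eps/4$. As $r_f$ is $3$-Lipschitz, $r_f(A\bar x)\le\eps$.

Finally, one value of $\tilde\pi$ costs $O(k\sigma^{-1}\mu_{k+1}^{-3})$ evaluations, and $O(M\Lambda\eta^{-8})$ values are computed. Both $k$ and $\beta$ are at most $2\sqrt m$, so the total is $\eta^{-O(\sqrt m)}=(m/\eps)^{O(\sqrt m)}$.
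\end{proof}

Next we show that exponential growth in $\sqrt m$ cannot be avoided. The constants have not been optimized.

\begin{thm}\label{lower}
Let $0<\eps\le10^{-4}$.
\begin{enumerate}
\item[(i)] If $m\ge\eps^{-4}$, then $10\,(\Nr(m,\eps)+1)\ge(2m\eps^4)^{10^{-7}/\eps^2}$.
\item[(ii)] If $m\ge\eps^{-5}$, then $10\,(\Nd(m,\eps)+1)\ge\exp\big(10^{-4}\sqrt{m/\eps}\,\big)$.
\end{enumerate}
Both bounds hold in special case {\rm II}, with $f$ known to the algorithm.
\end{thm}

\begin{proof}
The notation of Section 2 for the three algorithms is no longer in use. The plan is to show the algorithm a decoy operator $F^0$ that pulls the scalar players towards the origin. The true solution lies in a random direction, which looks almost orthogonal to every answer when measured with the true weights. The decoy could be exposed only close to the origin, where its pull is exponentially weak. One further player, whose own equation cannot be solved to such precision, covers the discrepancy there.

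Consider an algorithm with at most $N-1$ evaluations, and put $\ell=\log(10N)$. We count its output as one more query and repeat queries if necessary, so that it queries $F$ at exactly $N$ points.

\smallskip
\noindent{\it Step 1. An equation that is hard to solve precisely.}
Let $B$ be the closed ball of radius $1/2$ about $0$ in $\ell^2$, and put
\[
\beta=\frac1{2\sqrt N},\qquad\tau=\frac{\beta}{N+1},\qquad\chi(a)=\min\{\max\{a-\tau,0\},\beta\}.
\]
Take an integer $d\ge N+10N^2\tau^{-2}$ and a uniformly random orthonormal system $b_1,\dots,b_N$ in $\R^d\subset\ell^2$. For $1\le l\le N$ let
\[
T_l(v)=\beta b_1+\sum_{j<l}\chi(\ip{P_Bv,b_j})\,b_{j+1},\qquad\Theta=I-T_N .
\]
The map $T_N$ is nonexpansive and takes values in $B\cap\R^d$. So $\Theta$ has a zero $v^*\in B$, and
\begin{equation}\label{coco}
\ip{\Theta v-\Theta v',v-v'}\ge\tfrac12\|\Theta v-\Theta v'\|^2 .
\end{equation}
We claim that if $v^1,\dots,v^N$ are chosen by a deterministic rule, each from the earlier values of $\Theta$, then with probability at least $9/10$
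\begin{equation}\label{slack}
\tfrac14\|\Theta v^l\|^2\ge\exp(-4\ell)\qquad(1\le l\le N).
\end{equation}

To see this, run the rule with $I-T_l$ in place of $\Theta$ at the $l$-th query. Then $v^l$ depends only on $b_1,\dots,b_{l-1}$, so $\mathbb E\ip{P_Bv^l,b_j}^2\le1/(d-N)$ for $j\ge l$. By Chebyshev's inequality, with probability at least $9/10$ we have $\ip{P_Bv^l,b_j}\le\tau$ for all $j\ge l$. On this event $T_l(v^l)=T_N(v^l)$ for every $l$, so the modified run is the true one.

On the same event, fix $v=v^l$ and put $a_j=\ip{P_Bv,b_j}$ and $\theta_j=|\ip{P_Bv-T_Nv,b_j}|$. Then $a_1\ge\beta-\theta_1$ and $a_{j+1}\ge\min\{a_j,\beta\}-\tau-\theta_{j+1}$. By induction,
\[
\tau\ge a_N\ge\beta-(N-1)\tau-\sum_j\theta_j=2\tau-\sum_j\theta_j .
\]
Since $T_Nv\in B$, we get $\|\Theta v\|\ge\|P_Bv-T_Nv\|\ge\tau/\sqrt N\ge1/(4N^2)$. This proves \eqref{slack}.

\smallskip
\noindent{\it Step 2. The instances.}
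Let $n$ be the largest even integer below $m$, so that $n\ge m/2$. Take $H=K=\R^n\times\ell^2$, with $n$ scalar players and one player in $\ell^2$. If one player is left over, give that player the space $\{0\}$. Points are written $x=(s,v)$. Put
\[
\delta=320\eps,\qquad\gamma=10\eps,\qquad e=n^{-1/2}(1,\dots,1),\qquad|s|_*=n^{-1/2}\sum_i|s_i| ,
\]
and note that $|\ip{e,s}|\le|s|_*\le\|s\|$. The known data are
\[
A=I,\qquad C=Q=C_0\times B,\qquad f(s,v)=\big((\ip{e,s}-\delta/4)\,e,\ 0\big),
\]
where $C_0=[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$. The map $P_{C_0}$ is nonexpansive for $|\cdot|_*$ and fixes $\delta e/4$. Therefore
\begin{equation}\label{rf}
r_f(s,v)\ge\big|s-P_{C_0}(s-\ip{e,s}e+\delta e/4)\big|_*\ge80\eps-3|s|_* .
\end{equation}

Let $\xi_1,\xi_3,\dots,\xi_{n-1}$ be independent uniform signs, independent of $\Theta$ and of the seed, and let $\xi_{2i}=-\xi_{2i-1}$. Hoeffding's inequality gives
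\begin{equation}\label{hoef}
\mathbb P\big(\ip{\xi,a}>t\|a\|\big)\le\exp(-t^2/4)\qquad(a\in\R^n,\ t>0).
\end{equation}
Define
\[
w_i=1-\delta\xi_i,\qquad\zeta_i=\frac{\xi_i+\delta}{4\sqrt n}\qquad(i\le n),
\]
and give the remaining players weight $1$. All weights lie in $[3/4,5/4]$, so $\frac43w\in[1,2]^m$. Moreover $\zeta\in C_0$, and
\begin{equation}\label{key}
\ip{e,\zeta}=\frac\delta4,\qquad\ip{a,\zeta}_w=\frac{1-\delta^2}{4\sqrt n}\ip{a,\xi}\qquad(a\in\R^n).
\end{equation}

Let $\Psi$ be a proper lower semicontinuous convex function on $\R^n$ that is even in each coordinate and satisfies
\begin{equation}\label{steep}
|y|_*\ge\gamma,\ \ q\in\partial\Psi(y)\quad\Longrightarrow\quad\|q\|\ge\gamma .
\end{equation}
It will be chosen below, independently of $\xi$ and $\Theta$. Put $J=(I+\partial\Psi)^{-1}$ and $R=I-J$, so that $Rs\in\partial\Psi(Js)$. The decoy is
\[
F^0(s,v)=\tfrac18(Rs,\Theta v).
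\]

\noindent{\bf Claim.} {\it Fix $\xi$ and $\Theta$. Let $\Omega\subseteq H$ be such that for all $(s,v),(s',v')\in\Omega$,
\begin{align}
\ip{Rs-Rs',Js-Js'}_w&\ge0,\label{c1}\\
\ip{Rs,\zeta-Js}_w&\le\tfrac14\|\Theta v\|^2 .\label{c2}
\end{align}
Then there is an $F$ with $F=F^0$ on $\Omega$ such that $(F,f)$ is admissible and no point of $\Omega$ is an $\eps$-solution.}

\smallskip
Let $x^*=(\zeta,v^*)$. Using $s=Js+Rs$, \eqref{coco}, \eqref{c1} and \eqref{c2}, we find for $x,x'\in\Omega$ that
\begin{align*}
\ip{F^0(x)-F^0(x'),x-x'}_w&\ge2\|F^0(x)-F^0(x')\|_w^2,\\
\ip{F^0(x),x-x^*}_w&\ge2\|F^0(x)\|_w^2 .
\end{align*}
Thus the map that equals $I-4F^0$ on $\Omega$ and fixes $x^*$ is well defined and nonexpansive for $\|\cdot\|_w$. By the Kirszbraun--Valentine theorem \cite{kir,val}, every nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Let $S$ be such an extension for $\|\cdot\|_w$, and put $F=\frac14(I-S)$. Then $F=F^0$ on $\Omega$, $F$ is $w$-monotone, and its unweighted Lipschitz constant is at most $\frac12\sqrt{5/3}<1$. Since $x^*\in C$ and $F(x^*)=f(x^*)=0$, the pair is admissible.

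Now let $x=(s,v)\in\Omega$. Evenness of $\Psi$ gives $(Rs)_i(Js)_i\ge0$, so $(Rs)_i$ lies between $0$ and $s_i$. The $i$-th coordinate of $P_{C_0}(s-Rs/8)$ therefore has modulus at most $|s_i|-|(Rs)_i|/8$. Hence $r_F(x)\ge\|Rs\|/8$. If $r_F(x)\le\eps$, then $\|Rs\|\le8\eps<\gamma$, so $|Js|_*<10\eps$ by \eqref{steep}, and $|s|_*<18\eps$. But then $r_f(x)>26\eps$ by \eqref{rf}. This proves the Claim.

\smallskip
\noindent{\it Step 3. Proof of {\rm(i)}.}
Put $Z=2m\eps^4\ge2$, and assume that $\ell\le10^{-7}\eps^{-2}\log Z$. We show that the algorithm fails on some admissible pair with probability at least $4/5$. Take $\kappa=\delta^{-2}$ and
\[
\Psi(y)=\frac{\gamma^2}{\kappa+1}\Big(\frac{\|y\|}{\gamma}\Big)^{\kappa+1},\qquad
\nabla\Psi(y)=\Big(\frac{\|y\|}{\gamma}\Big)^{\kappa-1}y .
\]
Then \eqref{steep} holds. At $y\ne0$ the Hessian $\Sigma$ of $\Psi$ is positive definite with condition number $\kappa$, so $\|\Sigma h\|\,\|h\|\le\sqrt\kappa\,\ip{\Sigma h,h}$. Hence
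\[
\ip{\Sigma h,h}_w\ge\ip{\Sigma h,h}-\delta\|\Sigma h\|\,\|h\|\ge0 .
\]
Integration along segments shows that \eqref{c1} holds for all $s,s'$ and all $\xi$. So the Claim applies to the set $\Omega(\xi,\Theta)$ of all points satisfying \eqref{c2}.

Run the algorithm on $F^0$. Its queries $(s^l,v^l)$ are independent of $\xi$. Put $t=2\sqrt\ell$. By \eqref{hoef} and Step 1, with probability at least $4/5$ both \eqref{slack} and the inequalities $\ip{\xi,Rs^l}\le t\|Rs^l\|$ hold for all $l$. On this event, \eqref{key} gives for $y=Js^l$ and $q=Rs^l=\nabla\Psi(y)$
\[
\ip{q,\zeta-y}_w\le\|q\|\Big(\frac{t}{4\sqrt n}-\frac34\|y\|\Big).
\]
Our assumption on $\ell$ implies $t^2/(\gamma^2n)\le(\log Z)/Z\le Z^{-1/2}$. The right side above can be positive only if $\|y\|<t/\sqrt n$, and then it is at most
\[
\|q\|\le\Big(\frac{t}{\gamma\sqrt n}\Big)^{\kappa}\le Z^{-\kappa/4}\le\exp(-4\ell).
\]
By \eqref{slack}, all $N$ queries lie in $\Omega(\xi,\Theta)$.

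By Fubini's theorem we can fix $\xi$ and $\Theta$ so that all queries lie in $\Omega(\xi,\Theta)$ with probability at least $4/5$ over the seed alone. Let $F$ be given by the Claim; it does not depend on the seed. For each such seed the runs on $F$ and on $F^0$ coincide, and the output is not an $\eps$-solution. This proves (i).

\smallskip
\noindent{\it Step 4. Proof of {\rm(ii)}.}
Let the algorithm be deterministic, and assume that $\ell\le10^{-4}\sqrt{m/\eps}$. Now \eqref{c1} is needed only at the queried points, which allows a steeper $\Psi$. Put
\[
t=\sqrt{8\ell},\qquad\theta=\frac{2\delta t}{\sqrt n},\qquad\lambda=\frac1{4\theta^2}.
\]
Since $m\ge\eps^{-5}$, we have $\ell\le m\eps^2$. This and the assumption on $\ell$ give
\begin{equation}\label{num}
\frac t{\sqrt n}\le4\eps\le\frac{3\gamma}4,\qquad\frac{\lambda\gamma}2=\frac{n}{8192\,\delta\ell}\ge4\ell .
\end{equation}
Let $Y=[-n^{-1/2},n^{-1/2}]^n$ and $U(y)=|y|_*+\frac12\|y\|^2$. Put $\Psi=\lambda^{-1}\exp(\lambda(U-\gamma))$ on $Y$ and $\Psi=+\infty$ elsewhere. Every $q\in\partial\Psi(y)$ has the form
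\[
q=\alpha a+\nu,\qquad\alpha=\exp\big(\lambda(U(y)-\gamma)\big),\qquad a\in\partial U(y),
\]
where $\nu$ belongs to the normal cone of $Y$ at $y$. Here $|a|_\infty\le2/\sqrt n$, $a_iy_i\ge0$ and $\ip{a,y}\ge U(y)$. Since $\|y\|\le1$, we have $\|q\|\ge\ip{q,y}\ge\alpha U(y)$, which gives \eqref{steep}.

Fix $\Theta$ so that \eqref{slack} holds for the run on $F^0$, and let $\Omega$ consist of the $N$ queries of this run. Write $y^l=Js^l$ and $Rs^l=\alpha^la^l+\nu^l$. As $N^2\exp(-t^2/4)<1$, \eqref{hoef} provides a $\xi$ such that for all $l$ and all $j\ne l$,
\begin{equation}\label{disc}
\ip{\xi,a^l}\le2t,\qquad\delta\sum_i\xi_ia_i^l(y_i^l-y_i^j)\le\theta\|y^l-y^j\| .
\end{equation}

We check \eqref{c2} at one query and drop the superscript. Since $Y$ is a product of intervals and $\zeta\in Y$, we have $\ip{\nu,\zeta-y}_w\le0$. By \eqref{key} and \eqref{disc},
\[
\ip{Rs,\zeta-y}_w\le\alpha\Big(\frac t{2\sqrt n}-\frac34U(y)\Big).
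\]
By \eqref{num}, the right side can be positive only if $U(y)<\gamma/2$, and then it is at most $\exp(-\lambda\gamma/2)\le\exp(-4\ell)$. So \eqref{c2} follows from \eqref{slack}.

To check \eqref{c1}, take two queries, ordered so that $u:=U(y)-U(y')\ge0$, and put $h=y-y'$. Coordinate by coordinate, $(\nu_i-\nu_i')h_i\ge0$ and $(a_i-a_i')h_i\ge h_i^2$. Thus
\begin{equation}\label{pair}
\ip{Rs-Rs',h}_w\ge\tfrac34\alpha'\|h\|^2+(\alpha-\alpha')\ip{a,h}_w .
\end{equation}
As $\alpha\ge\alpha'$, we may assume that $\ip{a,h}_w<0$. Strong convexity of $U$ and \eqref{disc} give
\[
0>\ip{a,h}_w\ge u+\tfrac12\|h\|^2-\theta\|h\| .
\]
Hence $|\ip{a,h}_w|\le\theta\|h\|$ and $u\le\min\{\theta\|h\|,\theta^2/2\}$. In particular $\lambda u\le1/8$, so
\[
\alpha-\alpha'=\alpha'\big(\exp(\lambda u)-1\big)\le2\alpha'\lambda\theta\|h\| .
\]
The last term in \eqref{pair} is therefore at least $-2\alpha'\lambda\theta^2\|h\|^2=-\frac12\alpha'\|h\|^2$, and \eqref{c1} follows.

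The Claim now gives an admissible pair on which the algorithm makes the same run and does not return an $\eps$-solution. This proves (ii).
\end{proof}

The two theorems together answer the question of the Introduction.

\begin{cor}\label{main}
There are absolute constants $c,c_1>0$ such that, for all sufficiently large $m$ and all $0<\eps\le m^{-1/4}$,
\[
c\sqrt m\le\log\Nr(m,\eps)\le c_1\sqrt m\,\log(m/\eps),\qquad\log\Nd(m,\eps)\ge c\,m^{3/5}.
\]
In particular, for each fixed $a\ge1/4$,
\[
\Nr(m,m^{-a})=\exp\big(m^{1/2+o(1)}\big),
\]
and $\Nd(m,m^{-a})$ is not bounded by any power of $\Nr(m,m^{-a})$.
\end{cor}

\begin{proof}
Both quantities are nonincreasing in $\eps$. Apply Theorem \ref{upper}, Theorem \ref{lower}(i) at accuracy $m^{-1/4}$, and Theorem \ref{lower}(ii) at accuracy $m^{-1/5}$.
\end{proof}

The next corollary shows that the weights have to be known to within the order of the target accuracy. Its first part is the usual separating hyperplane argument, with the direction used by Solodov and Tseng \cite{st}.

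\begin{cor}\label{threshold}
Let $0<\eps\le10^{-4}$. Suppose that the algorithm is also given $\hat w,\hat w'\in[1,2]^m$ with $|\hat w-w|_\infty\le\varrho$ and $|\hat w'-w'|_\infty\le\varrho$.
\begin{enumerate}
\item[(i)] If $\varrho=\eps/40$, then $O(\eps^{-2})$ evaluations suffice, deterministically and for every $m$.
\item[(ii)] If $\varrho=430\eps$, then both lower bounds of Theorem \ref{lower} remain valid.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Let $x^*$ be a solution and let $x\in C$ have $r_F(x)>\eps$. Put
\[
y=P_C\big(x-\tfrac14F(x)\big),\qquad g=x-y-\tfrac14\big(F(x)-F(y)\big).
\]
By \eqref{step}, $\|x-y\|>\eps/4$, and $0<\|g\|\le\frac54\|x-y\|$. By \eqref{proj} and monotonicity, $\ip{g,y-x^*}_w\ge0$. Hence
\[
\ip{g,x-x^*}_w\ge\ip{g,x-y}_w\ge\tfrac12\|x-y\|^2\ge\tfrac{\eps}{10}\|g\| .
\]
Replacing $w$ by $\hat w$ changes the left side by at most $2\varrho\|g\|$. So the computable vector $a=(\hat w_ig_i)_i/(2\|g\|)$ satisfies $\|a\|\le1$ and $\ip{a,x-x^*}\ge\eps/40$. If instead $r_f(Ax)>\eps$, the same construction for $f$ at $Ax$, followed by $A^*$, gives a vector $a$ with these two properties. The step $x\leftarrow P_C(x-\eps a/40)$ lowers $\|x-x^*\|^2$ by at least $(\eps/40)^2$. It can thus be made at most $6400\eps^{-2}$ times before an $\eps$-solution is reached.

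(ii) In all the instances of Theorem \ref{lower}, $f$ is monotone with equal weights, and every coordinate of $\frac43w$ is within $\frac43\delta<430\eps$ of $\frac43$. The same estimates $\hat w,\hat w'$ can therefore be supplied for all of them.
\end{proof}

The difficulty persists under the blockwise hypotheses of \cite{kazmi}, once the restrictions on the constants are removed.

\begin{cor}
With $2m$ players and accuracy $\eps/6$, the lower bounds of Theorem \ref{lower} hold for admissible pairs in which every $F_i$ and every $f_i$ is $\frac13$-strongly monotone in its own variable.
\end{cor}

\begin{proof}
In the instances above, $I-F$ is nonexpansive for $\|\cdot\|_w$ and $I-f$ is nonexpansive for $\|\cdot\|$. On $H\times H$, with constraint set $C\times C$, define
\[
\hat F(x,x')=\tfrac13\big(x-x'+F(x'),\ x'-x\big),
\]
and define $\hat f$ from $f$ in the same way. Each component is one third of its own variable plus a function of the other variables. The map $I-3\hat F$ sends $(x,x')$ to $(x'-F(x'),x)$, so it is nonexpansive for the weights $(w,w)$. Hence $\hat F$ is $(w,w)$-monotone, with Lipschitz constant at most $\frac13(1+\sqrt{5/3})<1$. The same argument applies to $\hat f$, and $(x^*,x^*)$ is a solution.

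If $(x,x')$ is an $\eps/6$-solution, then \eqref{step} gives $\|x-P_C(x'-F(x'))\|\le\eps/2$ and $\|x'-P_Cx\|\le\eps/2$. Therefore $r_F(x')\le\eps$, and likewise $r_f(x')\le\eps$. One evaluation of $\hat F$ costs one evaluation of $F$, so Theorem \ref{lower} applies.
\end{proof}

\begin{rem}
Three points are not settled here. The bounds for $\log\Nr$ in Corollary \ref{main} differ by the factor $\log(m/\eps)$. For fixed small $\eps$, we know only that $\Nr$ lies between $m^{\Omega(\eps^{-2})}$ and $m^{O(\sqrt m)}$ as $m\to\infty$. Finally, at accuracy $m^{-1/4}$, $\log\Nd$ lies between $cm^{3/5}$ and the bound $O(m\log m)$ obtained by running Corollary \ref{threshold}(i) on a grid of weights.
\end{rem}

\end{document}
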